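# The Cost of Composing Pufferfish Privacy under Deterministic Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To account for facts that have already been published about a database, Kifer and Machanavajjhala instantiate Pufferfish privacy with all independent priors conditioned on those facts. They show that this definition composes linearly when the published fact is a univariate histogram. We determine how far that guarantee extends to other constraints.

For every constraint on $n$ records over a finite domain, releases with parameters $\epsilon_1$ and $\epsilon_2$ have joint privacy loss at most $\epsilon_1+\epsilon_2+n\epsilon_1\epsilon_2/2$. The last term is necessary. If $\epsilon\le1$ and $n\epsilon^2\ge C\ln n$, the worst-case loss of $k\ge2$ releases with parameter $\epsilon$ is $\Theta(n\min\{k\epsilon,(k\epsilon)^2\})$. This is attained by one linear inequality and the Laplace mechanism. Under the same inequality, a query that Pufferfish answers with error $2/\epsilon$ has worst-case error $\Omega(n)$ under every linearly composable strengthening of Pufferfish. Finally, for each fixed $\epsilon\le 1$ and large $n$, we construct a constraint and an $\epsilon$-private mechanism such that two runs let an attacker with a uniform prior recover a constant fraction of the records.

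**Keywords:** Pufferfish, composition, deterministic constraints, lower bounds

## 1. INTRODUCTION

A data curator often works with data about which something is already public: an exact total, the range in which a count falls, or the outcome of a vote. Such facts correlate the records, and differential privacy alone may then fail to limit what an attacker learns about an individual [7].

Section 9 of the Pufferfish paper [8] offers a general remedy. Given a constraint $Q$, it protects each record against every attacker whose prior is a product distribution conditioned on $Q$. For univariate histograms, [8] identifies this definition with induced neighbors privacy and deduces that it composes linearly. Its Example 9.2 shows that induced neighbors can be too weak for other constraints. Even in that example, however, Pufferfish coincides with a different neighbor-based definition, so it still composes.

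One might hope that this always happens. Pufferfish is known to collapse under composition for some small families of priors [1, 8], but the family here is very rich. Its attackers may know any subset of the records and hold arbitrary independent beliefs about the others. For every $Q$, it also forces inequalities of the kind used in differential privacy [8, Theorem 9.1].

We show that this richness yields a composition theorem with a quadratic term, and that the term cannot be removed. Our results are the following.

- **A composition theorem for every constraint.** Two releases lose at most $\epsilon_1+\epsilon_2+(n-1)\epsilon_1\epsilon_2/2$. The theorem extends to any number of adaptively chosen mechanisms.
- **A matching example.** For $\epsilon\le1$ and $n\epsilon^2\ge C\ln n$, the theorem is tight up to a constant factor for every number $k\ge 2$ of $\epsilon$-private releases. The constraint is a single inequality.
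- **A barrier for all neighbor relations.** Under that inequality, a mechanism whose repetitions all compose linearly can barely distinguish any database from one fixed database. As a result, no neighbor-based definition approximates Pufferfish within a factor $o(n)$.
- **An attack on typical outputs.** For another constraint, $\epsilon\le1$ and large $n$, two runs of an $\epsilon$-private mechanism reveal $\Omega(n\epsilon^2/\ln^2(2/\epsilon))$ independent, uniformly random records, each with probability $0.99$. This number is optimal up to the logarithmic factor.

Section 2 fixes notation, and Section 3 states the composition theorem. Section 4 reviews related work. Section 5 gives the matching example, and Section 6 draws its consequences for neighbor-based definitions. Section 7 presents the attack. All proofs are in the appendix.

## 2. NOTATION AND TERMINOLOGY

There are $n\ge2$ individuals. A database $x$ assigns to each individual $i$ a value $x_i$ from a finite domain, which may include a symbol for "absent". A *constraint* is a nonempty set $Q$ of databases. As in Example 9.1 of [8], it may refer to particular individuals. In our examples everyone is present and every record is a bit.

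Let $\mathbb D_Q$ be the set of distributions $\nu(\cdot\mid Q)$, where $\nu$ is a product distribution with $\nu(Q)>0$. These are the evolution scenarios of [8, Equation 17]. The *likelihood* of an output $\omega$ of a mechanism $\mathfrak M$ is the function $p(x)=P(\mathfrak M(x)=\omega)$, read as a density for continuous outputs.

**Definition 2.1** (Pufferfish with record-level secrets [8]). *Let $\mathbb D$ be a set of priors. A mechanism is $\epsilon$-private for $\mathbb D$ if each of its likelihoods $p$ satisfies*
$$\mathbb E_\theta[p\mid x_i=a]\le e^\epsilon\,\mathbb E_\theta[p\mid x_i=b]$$
*for all $\theta\in\mathbb D$ and all $i,a,b$ for which both conditioning events have positive probability. The least such $\epsilon$ is its* loss. *We say "for $Q$" when $\mathbb D=\mathbb D_Q$.*

Composed mechanisms always run on the same database with independent random bits. A privacy definition *self-composes linearly* if combining mechanisms with parameters $\epsilon_1$ and $\epsilon_2$ always gives one with parameter $\epsilon_1+\epsilon_2$.

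| Symbol | Meaning |
|---|---|
| $Q$ | The databases consistent with the published facts |
| $\mathbb D_Q$ | Product priors conditioned on $Q$ |
| $\mathfrak M^k$ | The joint release of $k$ runs of $\mathfrak M$ |
| $u=e^{\pm a}v$ | $e^{-a}v\le u\le e^av$ |
| $c,\ C$ | Positive absolute constants, which may differ between statements |

**Table 1: Notation**

## 3. A COMPOSITION THEOREM FOR ALL CONSTRAINTS

Call $\mathbb D$ *closed under conditioning* if $\theta(\cdot\mid x_i=a)\in\mathbb D$ whenever $\theta\in\mathbb D$ and $\theta(x_i=a)>0$. Every $\mathbb D_Q$ has this property, since fixing one record of a product distribution leaves a product distribution.

**Theorem 3.1.** *Let $\mathbb D$ be closed under conditioning. For $j=1,\dots,k$, let $\mathfrak M_j$ be $\epsilon_j$-private for $\mathbb D$, where the choice of $\mathfrak M_j$ may depend on earlier outputs. Put $\epsilon_\Sigma=\sum_j\epsilon_j$. The joint release has loss at most*
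$$\epsilon_\Sigma+(n-1)\min\Big\{2\epsilon_\Sigma,\ \tfrac12\sum_{j<l}\epsilon_j\epsilon_l\Big\}.$$

The proof is in Appendix A. It reveals the records one at a time. Each step changes the expected likelihood of the $j$-th output by a factor $e^{\pm\epsilon_j}$, so it contributes only $O(\epsilon_j\epsilon_l)$ to the interaction between releases $j$ and $l$.

In particular, the loss is at most $2\epsilon_\Sigma$ when $\epsilon_\Sigma\le4/n$, and it is bounded by a constant when $\epsilon_\Sigma=O(1/\sqrt n)$. The same argument gives an information bound, which we use as a benchmark in Section 7.

**Corollary 3.2.** *Let $\mathbb D$ be closed under conditioning, and draw the database from any $\theta\in\mathbb D$. Two runs of an $\epsilon$-private mechanism carry at most $n\epsilon^2/2$ nats of information about it.*

## 4. RELATED WORK

### 4.1 Relation to Work on Composition

The proof of Theorem 8.1 in [8] gives a mechanism that is private for a single prior and has infinite loss when run twice. The closest work is that of Bai et al. [1]. They exhibit collapse for single priors, and for families of priors that keep certain event probabilities away from 0 and 1. In those examples, repeated runs reveal a secret with certainty. Theorem 3.1 rules this out for $\mathbb D_Q$, where the difficulty is instead to make one run private against every product prior.

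Bai et al. also derive necessary conditions for linear composition by letting the number of runs tend to infinity. We use that idea in Section 6, with a prior that changes with the number of runs. Their exclusive-or example uses the randomness of the data as a mask, and so does our construction in Section 7.

Positive results are known for particular mechanisms. These include the Markov quilt mechanism [11, 12] and differentially private mechanisms calibrated by influence curves [1]. Pierquin et al. [10] remark on the lack of a sequential composition theorem for arbitrary Pufferfish mechanisms. Theorem 3.1 supplies one for record-level secrets and priors closed under conditioning.

Bayesian differential privacy [13] is Definition 2.1 with $\mathbb D$ consisting of one prior and its conditionings on record values. Linear composition for this notion is asserted in [14, Theorem 1]. Theorem 7.1 shows that it cannot hold for all priors, since it fails for the uniform prior on our constraint.

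### 4.2 Relation to Other Work

Induced neighbors privacy [7], Blowfish [6] and semi-differential privacy [3] handle published facts by choosing a neighbor relation. He et al. [6] conjectured that Blowfish is sufficient for the corresponding Pufferfish definition. Section 6 applies to every choice of neighbors: under one inequality, any choice that is sufficient gives up essentially all utility.

Our upper bound uses a standard martingale exposure argument. Its second-order accounting resembles advanced composition [5], with records in place of releases. Up to its constant, Corollary 3.2 also follows from the mutual information bound of Nuradha and Goldfeld [9] and the chain rule.

## 5. ONE INEQUALITY ATTAINS THE BOUND

**Example 5.1** (A shareholder vote). One large shareholder casts a vote $x_0$ of weight $N=n-1$. Each of $N$ small shareholders casts a vote $x_i$ of weight 1. Let $t(x)=x_1+\dots+x_N$. It is announced that the motion reached the required support $\tau$, so
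$$Q_\tau=\{x\in\{0,1\}^{n}:\ Nx_0+t(x)\ge\tau\}.\tag{1}$$
The curator wants to report $t$. A small value would expose $x_0$, so she bottom-codes the count and applies the Laplace mechanism [4]:
$$\mathfrak M(x)=\max\{t(x),N/2\}+Z,\qquad Z\text{ has density }\tfrac\alpha2e^{-\alpha|z|}.\tag{2}$$

The constraint matters only when $t<\tau$, while the mechanism responds only when $t>N/2$. With a suitable gap between these two values, one output is too weak to move any attacker's belief across the gap, but two outputs can do so.

**Theorem 5.1.** *Let $0<\alpha\le1/2$, $N\alpha^2\ge2500$ and $\tau=N/2-3\alpha N/16$. For the constraint (1) and the mechanism (2):*

1. *The loss of $\mathfrak M$ is at most $\alpha+6e^{-N\alpha^2/512}$.*
2. *For every $k\ge2$, the loss of $\mathfrak M^k$ is at least $\frac{N}{1000}\min\{k\alpha,(k\alpha)^2\}-\ln2$.*

**Corollary 5.2** (The worst-case composition law). *Let $0<\epsilon\le1$, $n\epsilon^2\ge C\ln n$ and $k\ge2$. The supremum of the joint loss of $k$ mechanisms that are $\epsilon$-private for $Q$, over all such mechanisms and all constraints $Q$ on $n$ records, is*
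$$\Theta\big(n\min\{k\epsilon,(k\epsilon)^2\}\big).$$
*The implied constants are absolute.*

Both statements are proved in Appendix B. For fixed $\epsilon$, a second release can therefore raise the loss from $\epsilon$ to $\Omega(n)$. This is the order of the bound that group privacy gives for the entire population.

## 6. THE PRICE OF LINEAR SELF-COMPOSITION

A natural response is to restrict attention to mechanisms that do compose linearly. Under the constraint (1), this leaves almost nothing. Let $x^\circ=(1,0,\dots,0)$.

**Theorem 6.1.** *Let $2N/5\le\tau\le N/2$. Let $\mathfrak A$ be any mechanism such that $\mathfrak A^k$ is $k\epsilon$-private for $Q_\tau$ for all $k\ge1$. Then, for every $x\in Q_\tau$ and every set $B$ of outputs,*
$$P(\mathfrak A(x)\in B)\le e^{8\epsilon}P(\mathfrak A(x^\circ)\in B).$$

Call a privacy definition $(\mathcal P_\epsilon)_{\epsilon>0}$ *sound for $Q$* if, for every $\epsilon$, each mechanism in $\mathcal P_\epsilon$ is $\epsilon$-private for $Q$.

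**Corollary 6.2.** *Let $\epsilon$ and $n$ be as in Corollary 5.2, and take $Q_\tau$ and $\mathfrak M$ from Theorem 5.1 with $\alpha=\epsilon/2$. Then $\mathfrak M$ is $\epsilon$-private and answers the query $\max\{t,N/2\}$ with expected absolute error $2/\epsilon$. If $\mathcal P$ is sound for $Q_\tau$ and self-composes linearly, then:*

1. *Every mechanism in $\mathcal P_\epsilon$ has expected absolute error at least $N/(4+4e^{8\epsilon})$ for this query on some database in $Q_\tau$.*
2. *$\mathfrak M\in\mathcal P_{\epsilon'}$ only if $\epsilon'\ge N\epsilon/32$.*

A definition given by a fixed neighbor relation or metric on databases always self-composes linearly. So the equivalence that [8] proves for histograms cannot be extended to all constraints by changing the neighbors, even if a factor $o(n)$ in the privacy parameter is conceded. A factor $n$ is always achievable, by making all pairs neighbors.

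**Proposition 6.3.** *For every $Q$, each likelihood of a mechanism that is $\epsilon$-private for $Q$ satisfies $p(x)\le e^{n\epsilon}p(y)$ for all $x,y\in Q$.*

The proofs for this section are in Appendix C.

## 7. RECOVERING RECORDS FROM TWO RELEASES

The loss in Theorem 5.1 is witnessed by rare outputs, and Theorem 6.1 uses arbitrarily many runs. We now show that two runs can do damage on typical outputs, against an attacker who knows only the constraint.

**Theorem 7.1.** *Let $0<\epsilon\le1$ and let $m\ge1$ be an integer. There are a constraint $Q$ on $O(m\epsilon^{-2}\ln^2(2m/\epsilon))$ bits, given by linear inequalities, and a mechanism $\mathfrak M$ with the following properties.*

1. *$\mathfrak M$ is $\epsilon$-private for $Q$. It is also $\epsilon$-differentially private with respect to changing one bit, and it never reads the record $x_0$.*
2. *Under the uniform distribution on $Q$, the record $x_0$ is a fair bit. Whichever value it takes, it can be recovered from two runs of $\mathfrak M$ with error probability at most $e^{-cm}$.*

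### 7.1 The Construction

Fix integers $A\ge2$ and $D\ge1$, and put
$$r=24AD,\qquad K=36r^2,\qquad W=[-3r,3r].$$
The database consists of $x_0$ and $2m$ groups of $K$ bits. Let $S_b$ be the number of ones in group $b$, minus $K/2$. The constraint is
$$|S_b|\le3r+Kx_0\quad(b\le m),\qquad |S_b|\le3r+K(1-x_0)\quad(b>m).\tag{3}$$
Thus $x_0$ determines which half of the groups is confined to the window $W$.

For integers $s$, let $g(s)=\sin(\pi s/A)$ if $|s|\le r/2$, and $g(s)=0$ otherwise. We taper $g$ with a filter:
$$(Hu)(s)=\tfrac12u(s)-\tfrac14u(s-A)-\tfrac14u(s+A),\qquad f=H^{3D}g.$$
For $0<\sigma\le1$, the mechanism $\mathfrak M_\sigma$ outputs independent signs $Y_1,\dots,Y_{2m}\in\{\pm1\}$, where $Y_b$ has mean $\sigma f(S_b)/2$. Theorem 7.1 uses $\sigma=1$.

The function $f$ oscillates near the center of $W$ and vanishes elsewhere. An attacker whose uncertainty reaches from the center to the edge of $W$ is so uncertain that the oscillations cancel. The next lemma makes this precise for all product priors at once.

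**Lemma 7.2.** *Let $0<\delta\le1$ and suppose $e^D\ge(K+1)/\delta$. Let $S+K/2$ be a sum of $K$ independent bits with arbitrary biases, and suppose $P(S\in W)>0$. Then*
$$\big|\mathbb E[f(S)\mid S\in W]-\mathbb E f(S)\big|\le\delta.$$

So one sign says almost nothing about whether its group is confined. The product of two signs from the same group has mean $\sigma^2f^2/4$, which is nonnegative and does not cancel. Lemma 7.2 is proved in Appendix D, and Theorem 7.1 in Appendix E.

### 7.2 Consequences

**Corollary 7.3.** *Each of the following holds for a suitable constraint on $n$ bits and suitable mechanisms. In parts 1 and 2, $0<\epsilon\le1$ and the database is uniform on the constraint.*

1. *If $n\ge C\epsilon^{-2}\ln^2(2/\epsilon)$, two runs of an $\epsilon$-private mechanism reveal $\Omega(n\epsilon^2/\ln^2(2/\epsilon))$ records that are independent fair bits, each with probability at least $0.99$. No constraint and mechanism allow more than $n\epsilon^2$ such records.*
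2. *If $n\epsilon^2\ge C\ln^2n$, two runs of an $\epsilon$-private mechanism have loss $\Omega(n\epsilon^2/\ln^2n)$, even if an additive slack of $1/2$ is allowed in the probabilities of output events.*
3. *If $n\ge C$, then for all $\epsilon_1,\epsilon_2\in(0,1]$ an $\epsilon_1$-private and an $\epsilon_2$-private mechanism have joint loss $\Omega(n\epsilon_1\epsilon_2/\ln^2n)$.*

The proof is in Appendix E. Part 3 shows that the cross term in Theorem 3.1 is needed, up to a factor $\ln^2n$, for unequal and arbitrarily small parameters as well.

## 8. CONCLUSIONS

Over general deterministic constraints, the worst-case loss of two $\epsilon$-private releases is $\Theta(n\epsilon^2)$ when $\epsilon\le1$ and $n\epsilon^2\ge C\ln n$. One inequality attains this bound and separates Pufferfish from every neighbor-based definition. Any extension of the histogram results of [8] must therefore use the structure of the constraint.

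Our examples are worst-case constructions, and we have not optimized their constants. We do not know whether the logarithmic factors in Corollary 7.3 are necessary.

## APPENDIX

We use the following standard facts about a sum $T$ of $N$ independent bits with mean $\mu$ and variance $v$. Constant bits are allowed.

- **Concentration** [2, Chapter 2]. We have $\mathbb Ee^{s(T-\mu)}\le e^{s^2N/8}$. For $y>0$, each of the tails $P(\pm(T-\mu)\ge y)$ is at most $e^{-2y^2/N}$ (Hoeffding) and at most $e^{-y^2/(2v+2y/3)}$ (Bernstein).
- **Log-concavity.** The support of $T$ is an interval of integers, and $\ln P(T=t)$ is concave on it.
- **Tilting.** The law $P^*(t)\propto e^{\lambda t}P(T=t)$ is again that of a sum of $N$ independent bits. As $\lambda$ varies, its mean takes every value strictly between the ends of the support. If $\lambda\ge0$, then $P^*$ stochastically dominates the law of $T$, also after both are conditioned on the same set of values. If $\lambda\le0$, the domination is reversed.

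## A. PROOFS OF THEOREM 3.1 AND COROLLARY 3.2

Put $\kappa=\min\{\epsilon_\Sigma,\frac14\sum_{j<l}\epsilon_j\epsilon_l\}$.

**Lemma A.1.** *Let $X_1,\dots,X_k$ be positive random variables of mean 1, such that $\ln X_j$ takes values in an interval of length $\epsilon_j$. Then $|\ln\mathbb E\prod_jX_j|\le\kappa$.*

*Proof.* Since its mean is 1, $X_j=e^{\pm\epsilon_j}$. This gives the bound $\epsilon_\Sigma$.

For the other bound, let $U$ and $V$ take values in intervals of lengths $u$ and $v$, and put $\psi(s,t)=\ln\mathbb Ee^{sU+tV}$. The derivative $\partial_s\partial_t\psi$ is the covariance of $U$ and $V$ under a reweighted law. By Cauchy–Schwarz, its absolute value is at most $uv/4$. Integrating over $[0,1]^2$ gives
$$\big|\ln\mathbb Ee^{U+V}-\ln\mathbb Ee^U-\ln\mathbb Ee^V\big|\le uv/4.$$
Apply this with $U=\sum_{j<l}\ln X_j$ and $V=\ln X_l$, and sum over $l=2,\dots,k$. ∎

**Lemma A.2.** *Let $\mathbb D$ be closed under conditioning, and let $p_j$ be a likelihood of an $\epsilon_j$-private mechanism. Suppose that at most $d$ records are nonconstant under $\theta\in\mathbb D$, and that $\mathbb E_\theta p_j>0$ for all $j$. Then*
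$$\mathbb E_\theta\prod_jp_j=e^{\pm d\kappa}\prod_j\mathbb E_\theta p_j.$$

*Proof.* We use induction on $d$. If no record is nonconstant, then $\theta$ is a point mass and the claim is clear.

Otherwise choose a nonconstant record $x_i$, and put $X_j=\mathbb E_\theta[p_j\mid x_i]/\mathbb E_\theta p_j$. By Definition 2.1, these variables satisfy the hypotheses of Lemma A.1. Each $\theta(\cdot\mid x_i=a)$ lies in $\mathbb D$ and has at most $d-1$ nonconstant records. So by induction,
$$\mathbb E_\theta\Big[\prod_jp_j\,\Big|\,x_i\Big]=e^{\pm(d-1)\kappa}\prod_jX_j\prod_j\mathbb E_\theta p_j.$$
Average over $x_i$ and apply Lemma A.1. ∎

*Proof of Theorem 3.1.* Fix a sequence of outputs. This also fixes the adaptively chosen mechanisms, and the joint likelihood is a product $\prod_jp_j$. Let $\theta_a$ and $\theta_b$ be a prior conditioned on $x_i=a$ and on $x_i=b$.

If some $\mathbb E_{\theta_a}p_j$ is zero, then $\mathbb E_{\theta_a}\prod_jp_j=0$ and the required inequality holds. Otherwise all the $\mathbb E_{\theta_b}p_j$ are positive too, by Definition 2.1. Two applications of Lemma A.2 then give
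$$\mathbb E_{\theta_a}\prod_jp_j\le e^{(n-1)\kappa}\prod_j\mathbb E_{\theta_a}p_j\le e^{(n-1)\kappa+\epsilon_\Sigma}\prod_j\mathbb E_{\theta_b}p_j\le e^{2(n-1)\kappa+\epsilon_\Sigma}\,\mathbb E_{\theta_b}\prod_jp_j.\qquad∎$$

*Proof of Corollary 3.2.* Let $p_\omega$ be the likelihood of the output $\omega$. By Jensen's inequality, the mutual information for one run is at most
$$\ln\sum_\omega\frac{\mathbb E_\theta p_\omega^2}{\mathbb E_\theta p_\omega},$$
with an integral in the continuous case. Lemma A.2 gives $\mathbb E_\theta p_\omega^2\le e^{n\epsilon^2/4}(\mathbb E_\theta p_\omega)^2$, so this is at most $n\epsilon^2/4$. The two runs are independent given the database, so together they carry at most twice as much. ∎

## B. PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

Put $\gamma=e^{-N\alpha^2/512}$, so that $\gamma\le1/100$. Fix an output of $\mathfrak M$. Regard its likelihood as a function $p(t)$ of the count, and rescale it so that $p(t)=1$ for $t\le N/2$. Then
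$$p(t+1)=e^{\pm\alpha}p(t),\qquad|p(t)-1|\le e^{\alpha(t-N/2)}.\tag{4}$$

**Lemma B.1.** *Let $T$ be a sum of $N$ independent bits. Let $w:\mathbb Z\to[0,1]$ satisfy $w(t)=1$ for $t\ge\tau$, and suppose $\mathbb Ew(T)>0$. Then*
$$\rho:=\frac{\mathbb E[p(T)w(T)]}{\mathbb Ep(T)\ \mathbb Ew(T)}=e^{\pm3\gamma}.$$

*Proof.* If $P(T<\tau)=0$, then $w(T)=1$. If $P(T>N/2)=0$, then $p(T)=1$. In both cases $\rho=1$.

Otherwise there is a tilt $P^*$, with parameter $\lambda$, whose mean is $\tau+\alpha N/32=N/2-5\alpha N/32$. Hoeffding's bounds give
$$P^*(T<\tau)\le\gamma,\qquad P^*(T>N/2)\le\gamma,\qquad\mathbb E^*e^{\alpha(T-N/2)}\le e^{-5\alpha^2N/32+\alpha^2N/8}\le\gamma.$$

**Case 1: $\lambda\ge0$.** By (4) and stochastic domination,
$$\mathbb E\big[\,|p-1|\ \big|\ T\ge\tau\big]\le\mathbb E^*\big[e^{\alpha(T-N/2)}\ \big|\ T\ge\tau\big]\le\frac{\gamma}{1-\gamma}\le2\gamma.$$
Let $u=\mathbb Ep-1$. Since $p=1$ below $\tau$, we have $u=\mathbb E[(p-1)w]$ and $|u|\le2\gamma P(T\ge\tau)\le2\gamma\,\mathbb Ew$. Now
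$$\rho=\frac{1+u/\mathbb Ew}{1+u}.$$
Because $0<\mathbb Ew\le1$, this lies between 1 and $1+u/\mathbb Ew$. Hence $|\rho-1|\le2\gamma$.

**Case 2: $\lambda<0$.** Domination gives $P(T<\tau)\le\gamma$, so $1-\gamma\le\mathbb Ew\le1$. Since $p=1$ for $t\le N/2$,
$$0\le1-\frac{\mathbb E[pw]}{\mathbb Ep}\le\frac{P(T<\tau)}{P(T\le N/2)}\le P^*(T<\tau\mid T\le N/2)\le2\gamma.$$
Hence $1-2\gamma\le\rho\le1/(1-\gamma)$.

In both cases $|\ln\rho|\le3\gamma$. ∎

*Proof of Theorem 5.1.* **Step 1: one run.** Fix a product distribution $\nu$. All expectations below are under $\nu$, before conditioning on $Q_\tau$.

For the record $x_0$, the two quantities compared in Definition 2.1 are $\mathbb Ep(T)$ and $\mathbb E[p(T)\mid T\ge\tau]$. Their ratio is $e^{\pm3\gamma}$, by Lemma B.1 with $w=\mathbf 1[t\ge\tau]$.

For a record $x_i$ with $i\ge1$, let $T'$ be the sum of the other small votes. Put $w(t)=1$ for $t\ge\tau$, and $w(t)=\nu(x_0=1)$ otherwise. By Lemma B.1, the expected likelihood given $Q_\tau$ and $x_i=a$ is
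$$\frac{\mathbb E[p(a+T')w(a+T')]}{\mathbb Ew(a+T')}=e^{\pm3\gamma}\,\mathbb Ep(a+T').$$
By (4), the values for $a=0$ and $a=1$ have ratio $e^{\pm(\alpha+6\gamma)}$. This proves part 1.

**Step 2: an attacker for $k$ runs.** Put $\eta=k\alpha$. If all $k$ outputs exceed $N$, their joint likelihood is proportional to $\ell(t)=\max\{1,e^{\eta(t-N/2)}\}$.

Let $\nu$ make $x_0$ a fair bit and give each small vote odds $e^{-\eta/2}$ of being 1. Then $P(T=t)\,e^{\eta(t-N/2)}=P(T=N-t)$. Summing over $t\ge N/2$ gives
$$\mathbb E\big[\ell(T)\mathbf 1[T\ge\tau]\big]\ge P(T\le N/2)\ge\mathbb E\big[\ell(T)\mathbf 1[T<\tau]\big].$$
The likelihood ratio of $x_0=0$ to $x_0=1$ is therefore
$$\frac{\mathbb E[\ell(T)\mid T\ge\tau]}{\mathbb E\ell(T)}\ge\frac1{2P(T\ge\tau)}.\tag{5}$$

**Step 3: the tail estimate.** Put $\bar\eta=\min\{\eta,1\}$. Since $k\ge2$ and $\alpha\le1/2$, we have $\alpha\le\bar\eta/2$. Hence $N/2-\tau\le\bar\eta N/10$. Also,
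$$\mathbb Ee^{s(T-N/2)}=\left(\frac{\cosh(\eta/4-s/2)}{\cosh(\eta/4)}\right)^N.$$
Markov's inequality with $s=\eta/10$ gives
$$\frac1N\ln P(T\ge\tau)\le\frac{\eta\bar\eta}{100}-\eta\int_{1/5}^{1/4}\tanh(\eta y)\,dy.$$
Since $\tanh z\ge z-z^3/3$ for $z\ge0$, the integrand is at least $\tanh(\bar\eta y)\ge\frac{47}{48}\bar\eta y$. The integral is thus at least $\frac{47}{48}\cdot\frac9{800}\bar\eta>0.011\bar\eta$.

It follows that $P(T\ge\tau)\le e^{-N\eta\bar\eta/1000}$. As $\eta\bar\eta=\min\{\eta,\eta^2\}$, part 2 follows from (5). ∎

*Proof of Corollary 5.2.* The upper bound follows from Theorem 3.1, whose first term is absorbed because $nk\epsilon\ge1$.

For the lower bound, take $\alpha=\epsilon/2$. If $C$ is large, the hypothesis implies $N\alpha^2\ge2500$ and $6\gamma\le\frac12n^{-1/2}\le\epsilon/2$. So $\mathfrak M$ is $\epsilon$-private. Part 2 of Theorem 5.1 gives the bound, with the term $\ln2$ absorbed because $n\epsilon^2$ is large. ∎

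## C. PROOFS FOR SECTION 6

*Proof of Theorem 6.1.* Write a database as $(a,U)$, where $a=x_0$ and $U$ is the set of small shareholders who vote 1. Put $h=\lceil\tau\rceil$ and $p(a,U)=P(\mathfrak A(a,U)\in B)$. Summing over outputs in $B^k$ shows that $p^k$ satisfies the inequalities of Definition 2.1 with parameter $k\epsilon$.

**Step 1: consequences of one run.** A prior that fixes all records but one shows that $p$ changes by a factor $e^{\pm\epsilon}$ between databases of $Q_\tau$ that differ in one record. Such changes connect $Q_\tau$. So either $p\equiv0$, and we are done, or $p$ is positive everywhere. Put $F_a(U)=\ln p(a,U)-\ln p(1,\emptyset)$. Then
$$|F_0(U)-F_1(U)|\le\epsilon\qquad\text{for }|U|\ge h.\tag{6}$$

Next let $U\subseteq V$ with $|V|=h$. Consider priors in which $x_0$ is fair, members of $U$ vote 1, those outside $V$ vote 0, and members of $V\setminus U$ vote 1 with a positive probability tending to zero. Given the constraint and $x_0=0$, the database is $(0,V)$. Given $x_0=1$, it is $(1,U)$ with probability tending to 1. Hence $|F_0(V)-F_1(U)|\le\epsilon$. Using this for both $U$ and $\emptyset$ gives
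$$F_1(U)\le2\epsilon\qquad\text{for }|U|\le h.\tag{7}$$

**Step 2: many runs.** Let
$$\lambda=\max_{U\ne\emptyset}\frac{F_1(U)-2\epsilon}{|U|}.$$
We claim that $\lambda\le2\epsilon/h$. We may assume $\lambda>0$. By (7), a maximizer $U^*$ has $|U^*|>h$.

Take $x_0$ fair and give each small vote odds $e^{-k\lambda}$ of being 1. Given $x_0=1$, the expectation of $(p/p(1,\emptyset))^k$ is
$$\frac{\sum_Ue^{k(F_1(U)-\lambda|U|)}}{\sum_Ue^{-k\lambda|U|}}\le2^Ne^{2k\epsilon}.$$
Given $x_0=0$, we keep only the term $U^*$ and use (6). The expectation is at least
$$\frac{e^{k(F_0(U^*)-\lambda|U^*|)}}{\sum_{|U|\ge h}e^{-k\lambda|U|}}\ge2^{-N}e^{k(\epsilon+\lambda h)}.$$
The second expectation is at most $e^{k\epsilon}$ times the first. Letting $k\to\infty$ gives $\lambda h\le2\epsilon$, as claimed.

Since $h\ge2N/5$, we obtain $F_1\le2\epsilon+2\epsilon N/h\le7\epsilon$. By (6), $F_0\le8\epsilon$. ∎

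*Proof of Corollary 6.2.* Privacy of $\mathfrak M$ was shown in Appendix B, and its error is $\mathbb E|Z|=2/\epsilon$. Here $\tau\ge13N/32>2N/5$. By soundness and linear self-composition, Theorem 6.1 applies to every mechanism in $\mathcal P$, with that mechanism's parameter.

The query has value $N/2$ at $x^\circ$ and value $N$ at the all-ones database. For $\mathfrak A\in\mathcal P_\epsilon$, let $\beta=P(\mathfrak A(x^\circ)\ge3N/4)$. The expected errors at these two databases are at least $\beta N/4$ and $(1-e^{8\epsilon}\beta)N/4$. The larger is at least $N/(4+4e^{8\epsilon})$, which proves part 1.

Under $\mathfrak M$, the probabilities of $B=(N,\infty)$ at these two databases have ratio $e^{\alpha N/2}=e^{\epsilon N/4}$. So $\mathfrak M\in\mathcal P_{\epsilon'}$ requires $8\epsilon'\ge\epsilon N/4$, which proves part 2. ∎

*Proof of Proposition 6.3.* This is the argument of [8, Theorem 9.1], followed by chaining. We show that $p(x)\le e^{d\epsilon}p(y)$, by induction on the Hamming distance $d\ge1$ between $x$ and $y$.

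Suppose the box $\prod_i\{x_i,y_i\}$ contains a third point $z\in Q$. Its distances to $x$ and $y$ are positive and sum to $d$, so induction applies. Otherwise the uniform distribution on the box, conditioned on $Q$, is supported on $\{x,y\}$. Definition 2.1, applied to a record where they differ, gives $p(x)\le e^\epsilon p(y)$. ∎

## D. PROOF OF LEMMA 7.2

The filter $H$ is symmetric, and the absolute values of its coefficients sum to 1. It fixes the function $\sin(\pi s/A)$, and $3D$ applications reach a distance $3AD=r/8$. Also $g(\pm r/2)=0$. It follows that:

- $f$ is odd, $|f|\le1$, and $|f(s+1)-f(s)|\le\pi/A$;
- $f(s)=0$ for $|s|>r$;
- $f(s)=\sin(\pi s/A)$ for $|s|\le3r/8$.

Write $P_W=P(S\in W)$ and $q(s)=P(S=s)$. Since $f$ vanishes outside $W$, the lemma is equivalent to
$$|\mathbb Ef(S)|\,(1-P_W)\le\delta P_W.\tag{8}$$
We have $|\mathbb Ef(S)|\le P(|S|\le r)\le P_W$. So (8) holds if $P(|S|\le r)\le\delta P_W$ or if $1-P_W\le\delta$.

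Assume that neither is the case. Since $S$ takes at most $K+1\le\delta e^D$ values, there are $s_1$ and $s_2$ with
$$|s_1|\le r,\qquad|s_2|>3r,\qquad q(s_1),\,q(s_2)\ge e^{-D}P_W.\tag{9}$$
Complementing all bits if necessary, we may assume $s_2>3r$.

**Step 1: a small tilt moves the mode to $2r$.** The point $2r$ lies between $s_1$ and $s_2$. By log-concavity, there is a real $\lambda$ for which $q(s)e^{\lambda s}$ is largest at $s=2r$.

Since $q(2r)\le P_W$, (9) gives $q(s_j)\ge e^{-D}q(2r)$. Hence $\lambda(s_j-2r)\le D$ for $j=1,2$, and so
$$|\lambda|\le D/r.$$
Let $q^*(s)=q(s)e^{\lambda s}/Z$ be the tilted law. Its normalizer satisfies
$$Z\le(K+1)\,q(2r)\,e^{2r\lambda}\le e^{3D}P_W.\tag{10}$$

**Step 2: the tilted law has large variance.** As $2r$ is a mode, $q^*(2r)\ge1/(K+1)\ge e^{-D}$. For one of $j=1,2$ we have $\lambda(s_j-2r)\ge0$, and then $q^*(s_j)\ge e^{-D}q^*(2r)\ge e^{-2D}$.

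These two points are at least $r$ apart, so one of them is at least $r/2$ from the mean of $q^*$. If $v$ is the variance of $q^*$, Bernstein's inequality gives
$$e^{-2D}\le\exp\Big(-\frac{r^2}{8(v+r/6)}\Big).$$
Therefore
$$v\ge\frac{r^2}{16D}-\frac r6=36A^2D-4AD\ge30A^2D.\tag{11}$$

**Step 3: the oscillations cancel.** Write $\hat u(\zeta)=\sum_su(s)e^{\zeta s}$, and let $\varphi(\xi)=\sum_sq^*(s)e^{i\xi s}$. By Parseval's identity,
$$\mathbb Ef(S)=Z\sum_sf(s)e^{-\lambda s}q^*(s)=\frac Z{2\pi}\int_{-\pi}^{\pi}\hat f(-\lambda+i\xi)\,\overline{\varphi(\xi)}\,d\xi.\tag{12}$$

Put $y=A^2\sin^2(\xi/2)$. The characteristic function of a bit with bias $\beta$ has squared modulus $1-4\beta(1-\beta)\sin^2(\xi/2)$. Together with (11), this gives
$$|\varphi(\xi)|\le e^{-2v\sin^2(\xi/2)}\le(e^{-20y})^{3D}.$$

The filter $H$ multiplies $\hat u(\zeta)$ by $-\sinh^2(A\zeta/2)$. At $\zeta=-\lambda+i\xi$, this multiplier has modulus
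$$\sinh^2(A\lambda/2)+\sin^2(A\xi/2)\le0.001+y.$$
Here we used $A|\lambda|\le1/24$, and $|\sin Az|\le A|\sin z|$ for integer $A$.

Finally, $|\hat g(-\lambda+i\xi)|\le(r+1)e^{|\lambda|r/2}\le e^{2D}$. The integrand in (12) therefore has modulus at most
$$e^{2D}\big[(0.001+y)e^{-20y}\big]^{3D}\le e^{2D}\Big(0.001+\frac1{20e}\Big)^{3D}\le e^{2D-9D}.$$
By (10), $|\mathbb Ef(S)|\le e^{-4D}P_W\le\delta P_W$. This proves (8). ∎

## E. PROOFS OF THEOREM 7.1 AND COROLLARY 7.3

*Proof of Theorem 7.1.* Choose $A=\lceil2\pi/\epsilon\rceil$ and $\delta=\epsilon/(4m)$. Let $D$ be the least positive integer with $e^D\ge(36(24AD)^2+1)/\delta$. Then $D=O(\ln(2m/\epsilon))$, so the number of records, $1+2mK$, is as claimed.

**Step 1: $\mathfrak M_\sigma$ is $\sigma\epsilon$-private.** The likelihood of an output $(y_b)$ is proportional to $\prod_b\ell_b$, where $\ell_b=1+\sigma y_bf(S_b)/2\ge1/2$. On $[1/2,\infty)$ the logarithm is 2-Lipschitz.

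Changing one bit affects at most one $\ell_b$, and changes it by a factor $e^{\pm\sigma\pi/A}$. This proves differential privacy.

Now let $\nu$ be any product distribution with $\nu(Q)>0$. Given $Q$ and the value of $x_0$, the groups are independent. Exactly $m$ of them are conditioned on $S_b\in W$, and the others keep their law under $\nu$. By Lemma 7.2, each such conditioning changes $\mathbb E_\nu\ell_b$ by a factor $e^{\pm\sigma\delta}$. Averaging over $x_0$ gives
$$\mathbb E_\nu\Big[\prod_b\ell_b\ \Big|\ Q\Big]=e^{\pm m\sigma\delta}\prod_b\mathbb E_\nu\ell_b.\tag{13}$$

Apply (13) to the two product distributions obtained by fixing a record $x_i$ at 0 and at 1. The products on the right are equal if $i=0$, and otherwise have ratio $e^{\pm\sigma\pi/A}$. So the loss is at most $\sigma(\pi/A+2m\delta)\le\sigma\epsilon$.

**Step 2: confinement changes the second moment.** Let $S+K/2$ be a sum of $K$ fair bits. Since $f$ is odd,
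$$\mathbb Ef(S)=\mathbb E[f(S)\mid S\in W]=0.\tag{14}$$
Put $a=\frac14\mathbb Ef(S)^2$ and $a'=\frac14\mathbb E[f(S)^2\mid S\in W]$.

The standard deviation of $S$ is $3r$. By Stirling's formula, there is an absolute $c_0>0$ with $P(S=s)\ge c_0/r$ for all integers $|s|\le4r$. Hence $P(S\notin W)\ge2c_0$.

Since $A\ge2$, the function $\sin^2(\pi s/A)$ has average $1/2$ over any $A$ consecutive integers. Summing over $|s|\le3r/8$ gives $\mathbb Ef(S)^2\ge3c_0/8$. Therefore
$$a'-a=a\,\frac{P(S\notin W)}{P(S\in W)}\ge\Delta:=\frac{3c_0^2}{16}.$$

**Step 3: the attack.** Draw the database uniformly from $Q$. By the symmetry of (3), $x_0$ is a fair bit. Let $Y$ and $Y'$ be two runs of $\mathfrak M_1$.

Given $x_0$, the signs $Y_bY'_b$ are independent. Their mean is $a'$ for confined groups and $a$ for the others. So the statistic
$$\sum_{b\le m}Y_bY_b'-\sum_{b>m}Y_bY'_b$$
has mean at least $m\Delta$ if $x_0=0$, and at most $-m\Delta$ if $x_0=1$. By Hoeffding's inequality, guessing $x_0$ from its sign errs with probability at most $e^{-m\Delta^2/4}$ in either case. ∎

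*Proof of Corollary 7.3.* In each part, any unused records are fixed to 0 by the constraint.

**Part 1.** Choose a constant $m$ with $e^{-m\Delta^2/4}\le0.01$, and take as many disjoint copies of the construction as fit in $n$ records. Under every prior in $\mathbb D_Q$, the copies are independent. The outputs of the other copies therefore cancel from each likelihood ratio, and the combined mechanism is $\epsilon$-private. Each copy contributes one recoverable fair bit.

For the converse, Fano's inequality shows that guessing a fair bit with probability $0.99$ requires more than $0.6$ nats of information. Information about independent bits is superadditive. By Corollary 3.2, there can be at most $n\epsilon^2$ such bits.

**Part 2.** Use one copy with $m=\Theta(n\epsilon^2/\ln^2n)$, and put $\beta=e^{-m\Delta^2/4}$. The event that the attacker guesses 0 has probability at least $1-\beta$ given $x_0=0$, and at most $\beta$ given $x_0=1$. A guarantee with parameter $\epsilon'$ and slack $1/2$ requires $1-\beta\le e^{\epsilon'}\beta+1/2$. If $C$ is large, then $\beta\le1/16$, and this gives $\epsilon'\ge\ln(1/(4\beta))=\Omega(m)$.

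**Part 3.** Use one copy with $\epsilon=1$ and $m=\Theta(n/\ln^2n)$. By Step 1, $\mathfrak M_{\epsilon_j}$ is $\epsilon_j$-private.

Consider a pair of outputs of $\mathfrak M_{\epsilon_1}$ and $\mathfrak M_{\epsilon_2}$ that agree on the first $m$ groups and disagree on the rest. Put $z=\epsilon_1\epsilon_2$. Under the uniform prior, (14) shows that the likelihood ratio of $x_0=0$ to $x_0=1$ is
$$\left(\frac{(1+za')(1-za)}{(1+za)(1-za')}\right)^m\ge\left(\frac{1-za}{1-za'}\right)^m\ge e^{mz\Delta}.$$
So the joint loss is at least $m\Delta\epsilon_1\epsilon_2$. ∎
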